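# The cost of stability for deterministic methods for monotone variational inequality problems in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a monotone and 1-Lipschitz mapping on an infinite-dimensional real Hilbert space, with a zero in the unit ball. We count the evaluations that a deterministic method needs to find $x$ with $\|Ax\|\le\varepsilon$, when a uniform perturbation of $A$ of prescribed size $\delta\le\varepsilon$ may move $x$ by at most $K\delta/\varepsilon$. The method may depend on $\delta$ and is otherwise arbitrary. For fixed $K\ge8$, the answer is $\min\{\varepsilon^{-2},\varepsilon^{-1}\log(1/\delta)\}$ up to a factor $O(\log^2(1/\varepsilon))$. For $K$ polynomial in $1/\varepsilon$, the same holds up to a factor $O(\log^3(1/\varepsilon))$. Two extragradient schemes give the upper bounds. In contrast, $O(1/\varepsilon)$ evaluations suffice for every $\delta$ if $A$ is inverse strongly monotone with a fixed constant. An application to pseudocontractive mappings is included.

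## 1. Introduction

The mapping in a variational inequality is rarely known exactly. An iterative method should therefore return nearly the same point when it is applied to two nearly equal mappings. This paper asks how many evaluations that requirement costs.

Throughout, $H$ is an infinite-dimensional real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The letters $c,c'$ denote positive absolute constants, which may change from line to line.

A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *$\mu$-strongly monotone* if this inner product is at least $\mu\|x-y\|^2$, and *$\alpha$-inverse strongly monotone* if it is at least $\alpha\|Ax-Ay\|^2$. The variational inequality problem asks for $z\in C$ with
$$\langle Az,y-z\rangle\ge0\qquad\text{for all }y\in C.\tag{1.1}$$

In 1976, Korpelevich [11] solved (1.1) for monotone Lipschitz mappings by the extragradient method
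$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{1.2}$$
Zeng and Yao [20] combined it with a nonexpansive mapping. For an asymptotically nonexpansive mapping $T$ and a contraction $f$, Kumar, Osward and Sangago [12] studied
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nP_C(y_n-\lambda_nAy_n).\tag{1.3}$$
In (1.3) the second step starts from $y_n$, and $A$ is assumed inverse strongly monotone. These two changes make both projection steps nonexpansive, so that neither magnifies errors. The step (1.2) lacks this property [7]. One may ask whether some other scheme controls errors equally well, at the same cost, when $A$ is only monotone and Lipschitz.

We study this question for $C=H$ and $T=I$, where the problem is $Ax=0$. A lower bound in this case applies to every scheme for the general common solution problem. Let $\mathcal M$ be the class of monotone 1-Lipschitz mappings $H\to H$ with a zero in the closed unit ball, and write $\|A-B\|_\infty=\sup_x\|Ax-Bx\|$. We require the output $Y(A)$ of a method to satisfy, for all $A,B\in\mathcal M$,
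$$\|A\,Y(A)\|\le\varepsilon,\tag{1.4}$$
$$\|A-B\|_\infty\le\delta\quad\Longrightarrow\quad\|Y(A)-Y(B)\|\le K\delta/\varepsilon.\tag{1.5}$$
The order $\delta/\varepsilon$ is the smallest possible. For $\delta\le\varepsilon$, the mappings $2\varepsilon(x-te)$, with $\|e\|=1$ and $-1\le t\le1$, show that $K\ge1/5$.

Condition (1.4) alone costs of order $1/\varepsilon$ evaluations. This is attained by the anchored extragradient methods of Yoon and Ryu [19] and Lee and Kim [13]; see [4] for constraints.

Chen, Jin and Yu [6] and Ahn et al. [1] bounded the stability that is compatible with a given accuracy in convex minimization. In 2021, Attia and Koren [2] proved that Nesterov's method is exponentially unstable, and asked whether another accelerated method can be polynomially stable. They later recovered stability by regularization, losing logarithmic factors in the rate [3]. The closest work to ours is that of Zhang, Yang, Karbasi and He [21], who obtained such upper bounds for convex-concave problems with inexact gradients. We know of no earlier lower bound on the number of evaluations that grows with $\log(1/\delta)$.

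In this paper we prove such a bound on $\mathcal M$ for all deterministic methods. Let $N(\varepsilon,\delta,K)$ be the least number of evaluations with which (1.4) and (1.5) can both be guaranteed. For fixed $K\ge8$ and $0<\delta\le\varepsilon\le1/2$, Theorem 3.1 gives
$$c_K\min\Big\{\frac1{\varepsilon^2},\ \frac{\log(1/\delta)}{\varepsilon\log^2(1/\varepsilon)}\Big\}\le N(\varepsilon,\delta,K)\le c'\min\Big\{\frac1{\varepsilon^2},\ \frac{\log(1/\delta)}{\varepsilon}\Big\}.$$
Thus, up to the factor $\log^2(1/\varepsilon)$, each further digit of stability costs as much as solving the problem again, until the total reaches $\varepsilon^{-2}$. No continuity, measurability or linear span condition is imposed on the method.

The proof uses several known ideas:

- resisting rotations [15];
- chains with thresholds [5, 18];
- concentration of measure [8];
- sectoriality of fractional powers [9];
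- the separate choice of slopes near different evaluation points, used against particular methods in [2, 17].

The new part is a construction that places independent chains at many scales, so that each evaluation can be charged to only one scale. A scale that receives few evaluations then yields a violation of (1.5).

## 2. Preliminaries

**Definition 2.1.** A *method with $N$ evaluations* chooses $p_1\in H$ and, for $1\le k\le N$, chooses $p_{k+1}$ as an arbitrary function of $Ap_1,\dots,Ap_k$. Its output is $Y(A)=p_{N+1}$. The rules may depend on $\varepsilon$, $\delta$ and $K$.

**Lemma 2.2** ([16, 19]). *If $\varepsilon\le1/2$, a method satisfying (1.4) on $\mathcal M$ has $N\ge c/\varepsilon$.*

**Lemma 2.3** ([13]). *Let $A\in\mathcal M$ and $0<\lambda\le1$. Put $x_0=0$ and*
$$y_n=\tfrac n{n+1}(x_n-\lambda Ax_n),\qquad x_{n+1}=\tfrac n{n+1}x_n-\lambda Ay_n.\tag{2.1}$$
*Then $\|Ax_n\|\le2/(\lambda n)$ for $n\ge1$.*

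**Lemma 2.4** ([10]). *A Lipschitz mapping from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant. The extension can be chosen with values in the closed convex hull of the original values.*

**Lemma 2.5** (see [8]). *Let $n\le n'$ and $\eta>0$. Given finitely many Lipschitz real functions on the set of linear isometries $\mathbb R^n\to H$, there is an $n'$-dimensional subspace $H'$ such that each function oscillates by at most $\eta$ on the isometries into $H'$.*

*Proof.* Take $\mathbb R^{n'}\subset\mathbb R^D\subset H$ and a Haar distributed $\Omega\in SO(D)$. Let $h$ be one of the functions and let $U$ be an isometry into $\mathbb R^{n'}$. For $D>n'$, the mean of $h(\Omega U)$ does not depend on $U$. By concentration on $SO(D)$, the deviation from this mean tends to zero in probability as $D\to\infty$. Apply this to a finite net of isometries $U$, and take $H'=\Omega\mathbb R^{n'}$. ∎

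The next lemma supplies the chains. Coordinates in $\mathbb R^d$ are numbered $0,\dots,d-1$, and $[t]_\tau$ denotes the nearest point to $t$ in $[-\tau,\tau]$.

**Lemma 2.6.** *Let $d\ge2$, $0<\rho\le1/(12d)$ and $R>0$. Put*
$$\theta=\frac1{1+\log d},\qquad \tau=\rho^2R,\qquad R'=R(1+1/\rho)^{1/\theta}.$$
*There is $G:\mathbb R^d\to\mathbb R^d$, with $G(0)=0$, such that:*

*(i) $G$ is 17-Lipschitz, $G+5\rho I$ is monotone, and $\|G\|_\infty\le68dR'$.*

*(ii) $\langle Gy,y\rangle\ge0$ for all $y$, and $\langle Gy,y\rangle\ge y_0^2/6$ if $\|y\|\le R/2$.*

*(iii) If $y_{d-1}=0$, then $|\sum_j(Gy)_j|\le3d\tau$.*

*(iv) If $y$ vanishes after coordinate $j\le d-2$, then $Gy$ vanishes after coordinate $j+1$. In this case $(Gy)_{j+1}\ne0$ implies $|y_j|>\tau$, and the converse holds if $\|y\|\le R/2$.*

*Proof.* Let $\mathsf S$ be the truncated right shift and $D=I-\mathsf S$. Define powers of $D$ by the binomial series, and put
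$$M=D(D^\theta)^*,\qquad \tilde y=(D^\theta)^*y,\qquad |y|_M^2=\langle My,y\rangle.$$
Then $\|M\|\le4$ and $\langle My,w\rangle=\langle D^{1-\theta}\tilde y,\tilde w\rangle$. The Toeplitz matrix $D^{1-\theta}$ has symbol $g(t)=(1-e^{it})^{1-\theta}$, and $\operatorname{Re}g\ge\sin(\pi\theta/2)|g|\ge\theta|g|$. Parseval's identity and the Cauchy–Schwarz inequality give
$$|\langle My,w\rangle|\le\theta^{-1}|y|_M|w|_M.\tag{2.2}$$

Write $(1-z)^{-\theta}=\sum h_jz^j$. The $h_j$ decrease from 1 to 0. Moreover $h_j\ge d^{-2}$ for $j<d$, and
$$\sum_{j<d}h_j=\prod_{j=1}^{d-1}(1+\theta/j)\le e.$$
Extend $\tilde y$ by zero to $\mathbb Z$. Since $(1-z)^{1-\theta}=1-\sum_{l\ge1}(h_{l-1}-h_l)z^l$, we have
$$|y|_M^2=\frac12\sum_{l\ge1}(h_{l-1}-h_l)\sum_{j\in\mathbb Z}(\tilde y_j-\tilde y_{j-l})^2\ge\frac12\sum_{j\ge0}h_j\tilde y_j^2,$$
where we kept only the terms with $0\le j<l$. Also $y_0=\sum h_j\tilde y_j$ and $\|y\|\le e\|\tilde y\|$. Hence
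$$y_0^2\le6|y|_M^2,\qquad \frac{\|y\|}{4d}\le|y|_M\le2\|y\|.\tag{2.3}$$

With $y_{-1}=0$, define
$$(Qy)_j=2[y_j]_\tau+[y_{j-1}]_\tau\,(1-|y_j|/\tau)_+.$$
Almost everywhere, the Jacobian of $Q$ is supported on the rows and columns with $|y_j|<\tau$. There its diagonal entries lie in $[1,3]$, its subdiagonal entries lie in $[0,1]$, and all other entries vanish. So $Q$ is monotone and 4-Lipschitz. Also $Q(0)=0$ and $|(Qy)_j|\le3\tau$.

Finally, put
$$Gy=\beta(|y|_M)(My+Qy),\qquad \beta(t)=\min\big\{1,\big((1+\rho)(R/t)^\theta-\rho\big)_+\big\}.$$
We have $\beta=1$ on $[0,R]$, $\beta=0$ on $[R',\infty)$, and $t|\beta'(t)|=\theta(\beta(t)+\rho)$ in between.

By (2.2), the quadratic form of the Jacobian of $\beta My$, evaluated at $w$, is at least
$$\big(\beta-|y|_M|\beta'|/\theta\big)|w|_M^2\ge-4\rho\|w\|^2.$$
This Jacobian has norm at most 12, because $\|My\|\le2|y|_M/\theta$. The term obtained by differentiating $\beta$ in $\beta Qy$ has norm at most $12\sqrt d\,\tau/R\le\rho$. Since $G$ vanishes for $\|y\|\ge4dR'$, this proves (i).

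Part (ii) follows from (2.3) and $\langle Qy,y\rangle\ge0$. The matrix $(D^\theta)^*$ is upper triangular with unit diagonal. Therefore $\sum_j(My)_j=y_{d-1}$, which gives (iii). In the situation of (iv), the same fact shows that $Gy$ vanishes after coordinate $j+1$ and that $(Gy)_{j+1}=\beta(|y|_M)([y_j]_\tau-y_j)$. This gives (iv). ∎

## 3. Main results

Besides the anchored scheme (2.1), we use Korpelevich's scheme for the regularized mapping $A_\varepsilon=A+\frac\varepsilon2I$:
$$x_0=0,\qquad y_n=x_n-\tfrac14A_\varepsilon x_n,\qquad x_{n+1}=x_n-\tfrac14A_\varepsilon y_n.\tag{3.1}$$
Our main theorem says that the better of these two schemes is optimal, up to powers of $\log(K/\varepsilon)$.

**Theorem 3.1.** *Let $H$ be infinite-dimensional, $0<\delta\le\varepsilon\le1/2$ and $K\ge8$. Then*
$$N(\varepsilon,\delta,K)\le c'\min\Big\{\frac1\varepsilon+\frac1{\varepsilon^2\log K},\ \frac{\log(1/\delta)}\varepsilon\Big\}\tag{3.2}$$
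*and*
$$N(\varepsilon,\delta,K)\ge\frac c{\varepsilon\log K}\min\Big\{\frac1{\varepsilon\log K},\ \frac{\log(1/\delta)}{\log(1/\varepsilon)\log(K/\varepsilon)}\Big\}.\tag{3.3}$$

The upper bound uses standard arguments.

*Proof of (3.2).* Let $z_A$ be the zero of $A_\varepsilon$. Monotonicity gives $\|z_A\|\le1$, $\|Az_A\|\le\varepsilon/2$ and $\|z_A-z_B\|\le2\|A-B\|_\infty/\varepsilon$. For (3.1) we have $\|x_{n+1}-y_n\|\le\frac12\|x_n-y_n\|$, so
$$\|x_{n+1}-z_A\|^2\le\|x_n-z_A\|^2-\tfrac34\|x_n-y_n\|^2-\tfrac\varepsilon4\|y_n-z_A\|^2\le(1-\tfrac\varepsilon8)\|x_n-z_A\|^2.$$
After $\lceil16\varepsilon^{-1}\log(2/\delta)\rceil$ steps, $\|x_n-z_A\|\le\delta/2$. This yields (1.4) and (1.5).

Next run (2.1) for $n\ge2/\varepsilon$ steps with $\lambda=2/(n\varepsilon)$. Lemma 2.3 gives (1.4). Apply one step to two points, and denote differences by $\Delta$. Monotonicity gives $\|\Delta y\|\le\sqrt2\|\Delta x\|$ and
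$$\|\Delta x^+\|^2\le\|\Delta x\|^2+2\lambda^2\|\Delta x\|\|\Delta y\|+\lambda^2\|\Delta y\|^2\le(1+5\lambda^2)\|\Delta x\|^2.$$
Replacing $A$ by $B$ changes one step by at most $2\lambda\delta$. So the two outputs differ by at most
$$2n\lambda\delta\, e^{5n\lambda^2/2}=\frac{4\delta}\varepsilon\,e^{10/(n\varepsilon^2)}.$$
Condition (1.5) follows when $n\ge10/(\varepsilon^2\log(K/4))$. ∎

For the lower bound, fix a method $Y$ with $N$ evaluations satisfying (1.4) and (1.5). Let $m$ be the least positive integer with $2^m>4000mK$, so that $2\le m\le c'\log K$. Put
$$\Theta=K/\varepsilon,\qquad \mu=50m\varepsilon,\qquad s=\frac1{4\sqrt m},\qquad \kappa=10^{-4},\qquad d=N+1.$$
We may assume $N\le\varepsilon^{-2}$. We may also assume $\mu\le1/100$, since otherwise (3.3) follows from Lemma 2.2.

Let $\rho=\Theta^{-p}$. Call a quantity *negligible* if it is at most $\Theta^{c'}\rho$, with $c'$ independent of $p$. The numbers $N$, $2^m$, $1/\mu$ and $1/s$ are bounded by absolute powers of $\Theta$. Only finitely many kinds of negligible quantities occur below. We fix the absolute constant $p$ so large that all of them are less than $\Theta^{-20}$.

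With $\theta$ as in Lemma 2.6, define scales by $r_1=1$ and
$$b_\ell=\rho r_\ell,\quad R'_\ell=\rho b_\ell,\quad R_\ell=R'_\ell(1+1/\rho)^{-1/\theta},\quad a_\ell=\rho R_\ell,\quad \tau_\ell=\rho a_\ell,\quad r_{\ell+1}=\rho\tau_\ell.$$
The number $w=\log(r_\ell/r_{\ell+1})$ is independent of $\ell$, and $w\le c'\log(1/\varepsilon)\log\Theta$. The number of levels will be
$$L=\Big\lfloor\min\Big\{\frac1\varepsilon,\frac{\log(1/\delta)}{2w}\Big\}\Big\rfloor.$$
If $L=0$, Lemma 2.2 again gives (3.3). So assume $L\ge1$, and note that $\delta\le r_{L+1}^2$. It suffices to prove
$$\mu^2N+2\mu N/L>\kappa^2/16.\tag{3.4}$$

Let
$$E=E_0\oplus E_1\oplus\dots\oplus E_L,\qquad E_0=\mathbb R^{m+1},\qquad E_\ell=\mathbb R^m\oplus(\mathbb R^d)^{mN}\quad(\ell\ge1).$$
Regard $E$ as a subspace of $\mathbb R^n$, where $n=2\dim E+1$. On any Hilbert space put $\phi(x)=\min\{1,(2-\rho\|x\|)_+\}$.

Let $\mathcal W$ be the set of mappings $W:\mathbb R^n\to\mathbb R^n$ with these properties:

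- $\mu I+W$ is $\frac\mu{4m}$-strongly monotone and $\frac34$-Lipschitz;
- $\|W\|_\infty\le\mu$;
- $W$ has a constant value $W_\infty$ outside the ball of radius $4/\rho$.

By the Arzelà–Ascoli theorem, $\mathcal W$ is compact in the uniform norm.

We first replace $Y$ by a method that commutes with isometries and is still stable.

**Lemma 3.2.** *To each $W\in\mathcal W$ one can assign queries $q_1,\dots,q_N$ and an output $Z(W)=q_{N+1}$ with the following properties. Write $\xi_0=W_\infty$ and $\xi_k=W(q_k)$ for $1\le k\le N$.*

*(a) $q_k\in\operatorname{span}\{\xi_0,\dots,\xi_{k-1}\}$ for $1\le k\le N+1$.*

*(b) Let $O$ be a linear isometry from $\operatorname{span}\{\xi_0,\dots,\xi_N\}$ into $\mathbb R^n$. If $W'\in\mathcal W$ satisfies $W'_\infty=O\xi_0$ and $W'(Oq_k)=O\xi_k$ for $1\le k\le N$, then $Z(W')=OZ(W)$.*

*(c) $\|\mu Z(W)+W(Z(W))\|\le\varepsilon$.*

*(d) $\|Z(W)-Z(W')\|\le\Theta(\|W-W'\|_\infty+7\delta)$ for all $W,W'\in\mathcal W$.*

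*Proof.* For a linear isometry $U:\mathbb R^n\to H$, put
$$A_W^Ux=\mu x+U\big[W_\infty+\phi(x-UU^*x)\big(W(U^*x)-W_\infty\big)\big].$$
With the value of $\phi$ held fixed, this mapping is $\frac\mu{4m}$-strongly monotone and $\frac34$-Lipschitz. The variation of $\phi$ contributes at most $2\mu\rho$ to either estimate. Thus $A_W^U$ is monotone and 1-Lipschitz.

The mapping $A_W^U-\mu I$ has finite-dimensional range and is bounded by $\mu$. By Brouwer's theorem, $A_W^U$ and all convex combinations of such mappings belong to $\mathcal M$. Subdividing segments in (1.5) gives
$$\|Y(A)-Y(B)\|\le\Theta(\|A-B\|_\infty+\delta)\tag{3.5}$$
for any two of them. In particular, their outputs form a bounded set.

Put $\Phi(W,U)=U^*Y(A_W^U)$. We have $\|A_W^U-A_{W'}^U\|_\infty\le\|W-W'\|_\infty$. Also $A_W^U-\mu I$ is constant outside the ball of radius $6/\rho$, so $U\mapsto A_W^U$ is Lipschitz for the uniform distance. Hence, for some finite $L_0$,
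$$\|\Phi(W,U)-\Phi(W,U')\|\le L_0\|U-U'\|+\Theta\delta.$$

Let $W$ range over a finite $\delta$-net of $\mathcal W$, and $v$ over a finite $\frac12$-net of the unit sphere of $\mathbb R^n$. Each function
$$U\mapsto\inf_{U'}\big(\langle\Phi(W,U'),v\rangle+L_0\|U-U'\|\big)$$
is Lipschitz and lies between $\langle\Phi(W,U),v\rangle-\Theta\delta$ and $\langle\Phi(W,U),v\rangle$. Apply Lemma 2.5 with $\eta=\Theta\delta$ and $n'=n+N+1$. For isometries $U,U'$ into the resulting space $H'$, we get $\|\Phi(W,U)-\Phi(W,U')\|\le4\Theta\delta$ on the net. Therefore
$$\|\Phi(W,U)-\Phi(W,U')\|\le6\Theta\delta\qquad(W\in\mathcal W).\tag{3.6}$$

Given $W$, we now construct an isometry $U$ into $H'$ while running $Y$. Put $V_k=\operatorname{span}\{\xi_0,\dots,\xi_k\}$. Whenever the Gram–Schmidt process applied to $\xi_0,\xi_1,\dots$ produces a new unit vector, send it to a unit vector of $H'$ orthogonal to all earlier images and to all points requested so far. Make this choice by a fixed rule that depends only on those images and points.

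When $Y$ requests $p_k$, set $q_k=(U|_{V_{k-1}})^*p_k$, compute $\xi_k=W(q_k)$, extend $U$ to $V_k$, and answer
$$\mu p_k+U\xi_0+\phi(p_k-Uq_k)\,U(\xi_k-\xi_0).$$
Define $q_{N+1}$ from the output $p_{N+1}$ in the same way. Finally map $V_N^\perp$ isometrically into $H'$, orthogonally to $UV_N$ and to all the $p_k$. The dimension of $H'$ permits these choices.

Then $U^*p_k=q_k$ for all $k$. So we have simulated the run of $Y$ on $A_W^U$, and $Z(W)=\Phi(W,U)$.

Part (a) holds by construction. Part (b) holds because the answers given to $Y$ depend only on the Gram matrix of the $\xi_k$. By (1.4), $\|p_{N+1}-Uq_{N+1}\|\le\varepsilon/\mu\le1$. The cutoff therefore equals 1 at the output, which gives (c). Part (d) follows from (3.5) and (3.6). ∎

Call $W:\mathbb R^n\to E$ *regular* if

- $W$ is $\frac14$-Lipschitz and $\mu I+W$ is $\frac\mu{2m}$-strongly monotone;
- $W$ has a constant value $W_\infty$ outside the ball of radius $2/\rho$;
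- $\|W_\infty\|\le\mu/3$ and $\|W-W_\infty\|_\infty\le\mu/3$.

Regular mappings belong to $\mathcal W$. The next lemma turns stability into a restriction on a single run.

**Lemma 3.3.** *Let $W$ be regular. Let $\Lambda$ be a linear mapping from $E$ into a Euclidean space, with $\|\Lambda W_\infty\|\le1$ and $1\le\|\Lambda\|\le\rho/\sqrt\delta$. Suppose that at every query $q$ of $W$, the vector $\zeta=\Lambda(W(q)-W_\infty)$ satisfies*
$$\|\zeta\|\le\tfrac1{60}\sqrt{1+\|\Lambda q\|^2},\qquad \langle\zeta,\Lambda q\rangle\ge-\tfrac\mu2\big(1+\|\Lambda q\|^2\big).\tag{3.7}$$
*Then $\|\Lambda Z(W)\|\le5\Theta$.*

*Proof.* We construct two nearby mappings whose runs are mirror images. Identify the range of $\Lambda$ with a subspace of $E^\perp$, and choose a unit vector $\nu\in E^\perp$ orthogonal to it. At a query $q$ put
$$y=\Lambda q+\nu,\qquad \hat y=y/\|y\|,\qquad \hat\zeta=\zeta/\|y\|,$$
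$$J(q)=\hat\zeta\hat y^{\mathsf T}-\hat y\hat\zeta^{\mathsf T}+\langle\hat\zeta,\hat y\rangle\hat y\hat y^{\mathsf T}.$$
Then $J(q)y=\zeta$. By (3.7),
$$\|J(q)\|\le\tfrac1{20},\qquad \langle J(q)z,z\rangle\ge-\tfrac\mu2\|z\|^2\quad(z\in E^\perp).\tag{3.8}$$
Since $\|y\|\ge1$, the mapping $q\mapsto J(q)$ is $c'\|\Lambda\|$-Lipschitz in the Hilbert–Schmidt norm. By Lemma 2.4 it extends to $E$ with this constant, and with (3.8) preserved.

Put $t=5\delta\|\Lambda\|/\rho$. Let $P_t$ be the projection of $E^\perp$ onto its ball of radius $t$. Let $\psi$ equal 1 on $[0,2t]$, vanish on $[4t,\infty)$, and be affine in between. Define
$$\Psi(x,z)=\psi(\|z\|)J(x)z+\tfrac14(P_{4t}z-P_tz),\qquad x\in E,\ z\in E^\perp.$$

The mapping $P_{4t}-P_t$ is monotone and 1-Lipschitz, and its Jacobian is at least $\frac12I$ for $2t<\|z\|<4t$. The term containing $\psi'$ is supported in this annulus and has norm at most $\frac1{10}$. Hence $\Psi(x,\cdot)+\frac\mu2I$ is monotone and $\Psi(x,\cdot)$ is $\frac25$-Lipschitz. Moreover $\|\Psi\|_\infty\le t\le5\rho$, and the Lipschitz constant of $\Psi$ in $x$ is at most $c't\|\Lambda\|\le c'\rho$.

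Put $\Gamma=(I-\delta^2\Lambda^*\Lambda)^{1/2}$ on $E$. The mappings $O_\pm x=(\Gamma x,\pm\delta\Lambda x)$ are isometries of $E$ into $E\oplus E^\perp$. Define
$$W_\pm(x,z)=O_\pm W_\infty+\phi\big(\tfrac12(x,z)\big)\Big(\Gamma\big(W(\Gamma^{-1}x)-W_\infty\big),\ \Psi(\Gamma^{-1}x,z\pm\delta\nu)\Big).$$
The quantities $\|\Gamma-I\|$, $\|\Psi\|_\infty$, the gradient of the cutoff and the $x$-derivative of $\Psi$ are negligible. The regularity of $W$ and the estimates for $\Psi$ therefore show that $W_\pm\in\mathcal W$. Also $\|W_+-W_-\|_\infty\le3\delta$.

We claim that $W_\pm(O_\pm q)=O_\pm W(q)$ at every query. If $\|q\|\le4/\rho$, then $\delta\|y\|\le t$, so $\Psi(q,\pm\delta y)=\pm\delta\zeta$. This proves the claim for $\|q\|\le2/\rho$, where the cutoff is 1. It also proves it for $2/\rho<\|q\|\le4/\rho$, where $W(q)=W_\infty$ and $\zeta=0$. For larger $q$ the cutoff vanishes, and the claim is immediate.

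Lemma 3.2(b) now gives $Z(W_\pm)=O_\pm Z(W)$. By Lemma 3.2(d), $2\delta\|\Lambda Z(W)\|\le10\Theta\delta$. ∎

*Proof of (3.3).* Suppose that (3.4) fails. We construct $W$ and $\Lambda$ that contradict Lemma 3.3.

**Step 1. The mapping.** Let $u_0,\dots,u_m$ be the coordinates of $E_0$, and put $\chi(t)=(1-1/m)[t]_s$. Define $W^0:\mathbb R^n\to E_0$ by
$$u_0(W^0(x))=-\mu s,\qquad u_i(W^0(x))=-\mu\phi(x)\chi(u_{i-1}(x))\quad(1\le i\le m).$$

Suppose that $W^{\ell-1}$ has been constructed, with values in $E_0\oplus\dots\oplus E_{\ell-1}$. We omit the index $\ell$ from the objects of level $\ell$. Join two queries of $W^{\ell-1}$ if their distance is at most $3r$. For each connected component $\gamma$ of this graph, put
$$f_\gamma(x)=\phi(x)\big(1-\operatorname{dist}(x,\gamma)/r\big)_+,\qquad F=\sum_\gamma f_\gamma.$$
The sets $\{f_\gamma>0\}$ are more than $r$ apart, and each has diameter at most $3Nr$. We have $0\le F\le1$, and $F=\phi$ at the queries of $W^{\ell-1}$. Add zero functions so that $\gamma$ takes $N$ values.

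Denote the coordinates of $E_\ell$ by $\sigma_i\in\mathbb R$ and $y^{i\gamma}\in\mathbb R^d$, where $1\le i\le m$. We call each block $y^{i\gamma}$ a *chain*. Put
$$v_0=u_0,\qquad v_i=u_i-\sigma_i/b.$$
Let $G$ be the mapping of Lemma 2.6 with $R=R_\ell$, and let $\mathbf e=(1,0,\dots,0)\in\mathbb R^d$. Obtain $W^\ell$ from $W^{\ell-1}$ by adding the components
$$\sigma_i(W^\ell(x))=-\mu b\big[\phi(x)\chi(u_{i-1}(x))-F(x)\chi(v_{i-1}(x))\big],\tag{3.9}$$
$$y^{i\gamma}(W^\ell(x))=f_\gamma(x)\big[\kappa G(y^{i\gamma}(x))-a\chi(v_{i-1}(x))\mathbf e\big].\tag{3.10}$$
Let $\widetilde W^\ell$ be obtained by adding only (3.9).

All these mappings are regular. To see this, consider the Jacobian, which exists almost everywhere. First treat $\phi$, $F$ and $f_\gamma$ as constants, and retain only the dependence of each block $u$, $\sigma$, $y^{i\gamma}$ on itself. The $u$ and $\sigma$ blocks are weighted shifts of norm at most $\mu(1-1/m)$. Each chain block has norm at most $17\kappa$ and symmetric part at least $-5\rho I$.

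Every remaining term is bounded by $\Theta^{c'}$ times one of $\rho$, $b/r$, $R'/r$ and $a/b$. Since $L\le1/\varepsilon$, the sum of these terms is negligible. This gives the required Lipschitz and strong monotonicity constants. The value at infinity has norm $\mu s$, and the rest is bounded by $\mu/4$ plus a negligible quantity.

From now on $W=W^L$ and $X=Z(W)$, and $q_k,\xi_k$ refer to $W$.

**Step 2. At every level, $v_m(X)\ge s/16$.** Lemma 3.2(c) gives $\|X\|\le2$, so $\phi(X)=1$. It also shows that the vector with entries
$$u_0(X)-s,\qquad u_i(X)-\chi(u_{i-1}(X))\quad(1\le i\le m)$$
has norm at most $\varepsilon/\mu$. Since $\chi$ is nonexpansive,
$$u_m(X)\ge s(1-1/m)^m-\sqrt{m+1}\,\varepsilon/\mu\ge s/8.$$

By Lemma 3.2(a), the queries and the output of $W^{\ell-1}$ have no component in $E_\ell$. So (3.9) vanishes at these queries, and Lemma 3.2(b) gives $Z(\widetilde W^\ell)=Z(W^{\ell-1})$. Both $\|W-\widetilde W^\ell\|_\infty/b$ and $\delta/b$ are negligible. By Lemma 3.2(d), $|\sigma_m(X)|/b$ is negligible too. Thus $v_m(X)\ge s/16$.

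**Step 3. A level with short chains.** Fix a level. Let $n_{i\gamma}$ be the largest index of a nonzero coordinate among the vectors $y^{i\gamma}(\xi_k)$, and put $n_{i\gamma}=0$ if all of them vanish. By Lemma 3.2(a) and Lemma 2.6(iv), each evaluation extends the support of a chain by at most one coordinate. So $n_{i\gamma}\le N-1$. The vectors $y^{i\gamma}(q_k)$ and $y^{i\gamma}(X)$ vanish after coordinate $n_{i\gamma}$.

Suppose $n_{i\gamma}\ge1$. For $0\le j\le n_{i\gamma}$, let $k_j$ be the evaluation at which coordinate $j$ first appears. Then $f_\gamma(q_{k_j})>0$. For $j\ge1$, Lemma 2.6(iv) gives $|y^{i\gamma}_{j-1}(q_{k_j})|>\tau$, whereas this coordinate vanishes at $q_{k_0},\dots,q_{k_{j-1}}$. So $\{f_\gamma>0\}$ contains $n_{i\gamma}+1$ queries that are pairwise more than $\tau$ apart.

Let $\pi(t)$ be the largest number of queries that are pairwise more than $t$ apart. Take a set attaining $\pi(4Nr)$, and fix $i$. For each $\gamma$ with $n_{i\gamma}\ge1$, this set has at most one point within distance $\tau$ of $\{f_\gamma>0\}$. Remove that point, if there is one, and insert the $n_{i\gamma}+1$ queries found above. The resulting points are pairwise more than $\tau$ apart, so
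$$\sum_\gamma n_{i\gamma}\le\pi(\tau_\ell)-\pi(4Nr_\ell).$$
Since $4Nr_{\ell+1}\le\tau_\ell$, the right sides sum over $\ell$ to at most $N$. We can therefore fix a level at which
$$\sum_\gamma n_{i\gamma}\le N/L\qquad(1\le i\le m).\tag{3.11}$$

**Step 4. The linear mapping.** At this level, define the linear functionals
$$z_i=v_i-\frac\mu a\sum_\gamma\sum_jy_j^{i\gamma}\qquad(1\le i\le m).$$
By (3.9), $v_i(W(x))=-\mu F(x)\chi(v_{i-1}(x))$. In $z_i(W(x))$, this cancels the contribution of the last term of (3.10). Lemma 2.6(iii) then gives
$$|z_i(\xi_k)|\le3d\tau/a=3d\rho.\tag{3.12}$$

Put $\lambda_i=2^i/(\mu s)$. Let $\omega_{i\gamma}=\kappa$ if $n_{i\gamma}=0$, and $\omega_{i\gamma}=\kappa\sqrt\mu$ otherwise. Define $\Lambda=(\Lambda_0,\dots,\Lambda_m)$ by
$$\Lambda_0=\lambda_0u_0,\qquad \Lambda_i=\Big(\big(\lambda_{i-1}\omega_{i\gamma}\,y^{i\gamma}/a\big)_\gamma,\ 2\lambda_iz_i\Big)\quad(i\ge1).$$
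Then $\|\Lambda W_\infty\|=1$ and $1\le\|\Lambda\|\le\Theta^{c'}/a\le1/\tau\le\rho/\sqrt\delta$.

By (3.11) and the failure of (3.4),
$$\mu^2\sum_\gamma\frac{n_{i\gamma}+1}{\omega_{i\gamma}^2}\le\frac{\mu^2N+2\mu N/L}{\kappa^2}\le\frac1{16}.$$
If $x$ is a query or $x=X$, the Cauchy–Schwarz inequality therefore gives
$$|v_i(x)|\le|z_i(x)|+\frac\mu a\sum_\gamma\sqrt{n_{i\gamma}+1}\,\|y^{i\gamma}(x)\|\le\Big(\frac1{2\lambda_i}+\frac1{4\lambda_{i-1}}\Big)\|\Lambda_ix\|.$$
Together with the definition of $\Lambda_0$, this says that
$$\lambda_i|v_i(x)|\le\|\Lambda_ix\|\qquad(0\le i\le m).\tag{3.13}$$

**Step 5. Verification of (3.7).** Fix a query $q$, and write $\zeta=(\zeta_0,\dots,\zeta_m)$. Then $\zeta_0=0$, and $f_\gamma(q)>0$ for at most one $\gamma$. By (3.12), the last coordinate of each $\zeta_i$ is negligible. Lemma 2.6(i) and (3.13) give
$$\|\zeta_i\|\le17\kappa\|\Lambda_iq\|+\kappa\|\Lambda_{i-1}q\|+\text{a negligible quantity}.$$
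Hence $\|\zeta\|\le19\kappa\sqrt{1+\|\Lambda q\|^2}$, which proves the first inequality in (3.7).

For the second, suppose $f_\gamma(q)>0$, and write $y=y^{i\gamma}(q)$ and $h=\chi(v_{i-1}(q))$. Note that $|h|\le\min\{1,|v_{i-1}(q)|\}$. The contribution of this chain to $\langle\zeta_i,\Lambda_iq\rangle$ is
$$\frac{\lambda_{i-1}^2\omega_{i\gamma}^2}{a^2}\,f_\gamma(q)\big[\kappa\langle Gy,y\rangle-ahy_0\big].\tag{3.14}$$
There are three cases.

1. Suppose $\|y\|>R/2$. Since $a=\rho R$, we have $a|hy_0|\le\frac\mu4\|y\|^2$. So (3.14) is at least $-\frac\mu4$ times the squared norm of the corresponding block of $\Lambda_iq$.

2. Suppose $\|y\|\le R/2$ and $n_{i\gamma}\ge1$. By Lemma 2.6(ii), the bracket is at least $-3a^2h^2/(2\kappa)$. By (3.13), the expression (3.14) is at least $-\frac32\kappa\mu\lambda_{i-1}^2h^2\ge-\frac\mu4\|\Lambda_{i-1}q\|^2$.

3. Suppose $\|y\|\le R/2$ and $n_{i\gamma}=0$. Then $(Gy)_1=0$, so $|y_0|\le\tau$ by Lemma 2.6(iv). Thus (3.14) is at least $-\lambda_m^2\rho\ge-\frac\mu{4m}$.

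By (3.12) and Young's inequality, the last coordinate contributes at least $-\frac\mu4(2\lambda_iz_i(q))^2-\frac\mu{4m}$. In all cases, including the case where every $f_\gamma(q)$ vanishes,
$$\langle\zeta_i,\Lambda_iq\rangle\ge-\frac\mu4\|\Lambda_iq\|^2-\frac\mu4\|\Lambda_{i-1}q\|^2-\frac\mu{2m}.$$
Summing over $1\le i\le m$ completes the proof of (3.7).

Lemma 3.3 now gives $\|\Lambda X\|\le5\Theta$. However, by (3.13), Step 2 and the choice of $m$,
$$\|\Lambda X\|\ge\lambda_mv_m(X)\ge\frac{2^m}{800m\varepsilon}>\frac{5K}\varepsilon=5\Theta.$$
This contradiction proves (3.4). Consequently $N\ge c\min\{\mu^{-2},L/\mu\}$, which gives (3.3). ∎

**Remark 3.4.** For fixed $K$, the bounds agree up to constants when $\log(1/\delta)\ge\varepsilon^{-1}\log^2(1/\varepsilon)$. Otherwise a gap of at most $O(\log^2(1/\varepsilon))$ remains. In particular, (3.3) improves on Lemma 2.2 only when $\log(1/\delta)$ is large compared with $\log^2(1/\varepsilon)$. We make no claim about randomized methods, or about the subclasses of gradients and saddle gradients.

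## 4. Applications

A mapping $S$ is *$k$-strictly pseudocontractive*, with $0\le k<1$, if $I-S$ is $\frac{1-k}2$-inverse strongly monotone. It is *pseudocontractive* if $I-S$ is monotone. For Lipschitz mappings in either class, a point with $\|x-Sx\|\le\varepsilon$ can be found with $O(1/\varepsilon)$ evaluations. Stability separates the two classes.

**Theorem 4.1.** *Let $0<\delta\le\varepsilon\le1/2$. Consider deterministic methods for mappings $S:H\to H$ with a fixed point in the closed unit ball, and require (1.4) and (1.5) for $A=I-S$.*

*(i) For $k$-strictly pseudocontractive mappings, $2/((1-k)\varepsilon)$ evaluations suffice with $K=2$, simultaneously for all $\delta$.*

*(ii) For 2-Lipschitz pseudocontractive mappings and $K\ge8$, the number of evaluations is at least the right side of (3.3).*

*Proof.* Let $A$ be $\alpha$-inverse strongly monotone, so that $I-2\alpha A$ is nonexpansive. For Halpern's iteration
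$$x_0=0,\qquad x_{n+1}=\tfrac{n+1}{n+2}(x_n-2\alpha Ax_n),$$
Lieder's estimate [14] gives $\|Ax_n\|\le1/(\alpha(n+1))$. Take $n=\lfloor1/(\alpha\varepsilon)\rfloor$. A perturbation of size $\delta$ changes $x_n$ by at most $2\alpha n\delta\le2\delta/\varepsilon$. With $\alpha=(1-k)/2$, this proves (i).

For (ii), observe that $I-A$ is a 2-Lipschitz pseudocontractive mapping for every $A\in\mathcal M$, and apply Theorem 3.1. ∎

Finally, no deterministic method with the optimal rate on $\mathcal M$ is polynomially stable at all resolutions. This remains true when the method is designed for the given resolution.

**Theorem 4.2.** *For $M,t\ge1$ there are $M',\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $0<\delta\le\exp(-M'\log^3(1/\varepsilon))$. If a deterministic method satisfies (1.4) on $\mathcal M$ with at most $M/\varepsilon$ evaluations, then there are $A,B\in\mathcal M$ with*
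$$\|A-B\|_\infty\le\delta,\qquad \|Y(A)-Y(B)\|>\varepsilon^{-t}\delta.$$

*Proof.* Otherwise (1.5) holds with $K=\varepsilon^{-t}$. For small $\varepsilon_0$ and large $M'$, the right side of (3.3) then exceeds $M/\varepsilon$. ∎
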